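# Polynomial-time learning of shallow fully complex-valued neural networks from Gaussian inputs, and the price of augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that fully complex-valued networks with one hidden layer and a linear output node can be learned in time polynomial in the dimension, the width and the inverse accuracy. The weights are arbitrary, and the activations are arbitrary unknown entire functions. We make three assumptions: each hidden node receives either the input or its conjugate; the input is Gaussian, with known second-order statistics and circularity coefficient bounded away from one; and the labels have independent additive noise and a bounded fourth moment. The sample size is nearly linear in the dimension, and the predictor is a product network. The result extends to tanh networks with polynomially bounded output weights, provided that the hidden nodes rarely approach the poles. In the same tanh setting, no statistical query algorithm has polynomial complexity once the nodes may add an arbitrarily small fixed proportion of the conjugate to the input. This lower bound also holds for real networks. The algorithm rests on a Wirtinger identity that recovers the covariance of the network's derivatives from its output power.

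**Keywords:** Complex-valued neural networks; Augmented statistics; Wirtinger calculus; Polynomial-time learning; Statistical queries

## 1. Introduction

Fully complex-valued neural networks (FCVNNs) have analytic activation functions (Kim & Adali, 2003). For noncircular signals they are often augmented, so that the hidden layer receives both the input and its conjugate (Mandic & Goh, 2009). Xu, Zhang and Mandic (2015) asked whether complex learning algorithms converge as real ones do. They proved that gradient descent on an augmented FCVNN approaches stationarity, assuming bounded weights, analyticity on the region visited and a small learning rate. A stationary point may still have a large error. This leaves two basic questions: can an FCVNN be learned to a prescribed error in polynomial time, and does analyticity give it a computational advantage over a real network? Later theory treats special cases, such as quadratic activations (Liu, 2021), single neurons (Wu, Zhang, Jiang, & Zhou, 2023) and random features (Kanazawa, 2026).

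For real one-hidden-layer networks with Gaussian inputs, known polynomial-time guarantees restrict the weights. Tensor methods need nondegenerate hidden weights (Janzamin, Sedghi, & Anandkumar, 2015). Recent algorithms allow arbitrary hidden directions but need positive output weights (Diakonikolas & Kane, 2024; Diakonikolas, Diakonikolas, Wang, & Zarifis, 2026; Zheng, 2026). Algorithms for arbitrary signs are not polynomial in the width (Chen & Meka, 2020; Chen & Narayanan, 2024). Some restriction is necessary. Under lattice assumptions, small label errors make it hard to learn one cosine neuron (Song, Zadik, & Bruna, 2021) or a general ReLU network (Li, Zadik, & Zampetakis, 2024).

We show that FCVNNs behave differently. Call an augmented network *unmixed* if each hidden node receives the input or its conjugate, but not both. Ordinary FCVNNs are unmixed. Our results concern one hidden layer and a linear output node.

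- Every unmixed network with entire activations is learnable in fully polynomial time (Theorem 4.4). The input is a known Gaussian with circularity coefficient bounded away from one. The labels have independent noise and a bounded fourth moment. There is no rank, separation, positivity or norm condition on the weights, and the width may exceed the dimension.
- The result extends to activations with poles, such as tanh, when the output weights are polynomially bounded and the hidden nodes have inverse-logarithmic input variance (Corollary 4.5).
- In that setting, allowing any fixed proportion of mixing rules out polynomial statistical query algorithms, as does passing to real networks (Theorem 5.2). Our algorithm uses only statistical queries, so the separation holds within one model of computation.

Several tools come from earlier work. Building nested tensor subspaces one order at a time is due to Cramer et al. (2010) and Oseledets (2011). Liu and Li (2022) and Diakonikolas and Kane (2024) adapted this idea to moments of positive mixtures, and represented Hermite tensors by random products; see also Tuan and Hiep (2026). Andoni, Panigrahy, Valiant and Zhang (2014) used squared labels to learn sparse polynomials. Our hard instances follow Oko, Song, Suzuki and Wu (2024), who proved such a lower bound for real additive polynomial models. The new step is to show that analyticity supplies the positivity that the subspace method needs, whatever the weights. The same step shows that logarithmically many tensor orders suffice.

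Section 2 collects facts about complex Gaussian vectors and Wirtinger calculus. Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 compares unmixed networks with mixed and real ones, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

Conjugation, transposition and conjugate transposition are written $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a random scalar, $\|X\|_p=(E|X|^p)^{1/p}$. Tensors in $(\mathbb C^M)^{\otimes j}$ are treated as column vectors. Clipping is denoted by $[\mathbf x]_T=\mathbf x\min\{1,T/\|\mathbf x\|\}$.

We count exact arithmetic operations and scalar Gaussian draws. A Hermitian eigendecomposition of order $n$ costs $O(n^3)$.

### 2.2. Second-order augmented complex statistics

Let $\mathbf z\in\mathbb C^M$ be a zero-mean Gaussian vector with covariance $\mathbf C=E[\mathbf z\mathbf z^H]\succ0$ and pseudo-covariance $\mathbf P=E[\mathbf z\mathbf z^T]$. Replacing $\mathbf z$ by $\mathbf C^{-1/2}\mathbf z$, we take $\mathbf C=\mathbf I$. Then $\|\mathbf P\|\in[0,1]$ is the largest *circularity coefficient* (Schreier & Scharf, 2010). It equals $0$ for circular inputs and $1$ for real inputs.

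The *Wick powers* of $\mathbf z$ are the symmetric tensors $\mathbf Z_l$ defined by

$$\exp\left(\mathbf x^T\mathbf z-\tfrac12\mathbf x^T\mathbf P\mathbf x\right)=\sum_{l\ge0}\frac{(\mathbf x^{\otimes l})^T\mathbf Z_l}{\sqrt{l!}}.\tag{1}$$

The left sides for $\mathbf x$ and $\mathbf y$ have inner product $\exp(\mathbf y^H\mathbf x)$ in $L^2$. Hence Wick powers of different orders are orthogonal, and $E[\mathbf Z_l\mathbf Z_l^H]$ is the orthogonal projector onto the symmetric tensors.

Suppose that $\|\mathbf P\|\le\kappa<1$, and put $\tau=(1-\kappa)/2$. There is a Gaussian vector $\mathbf s$ with covariance $\kappa\mathbf I$ and pseudo-covariance $\mathbf P$, because the corresponding augmented covariance matrix is positive semidefinite. We can therefore write

$$\mathbf z=\mathbf s+\sqrt\tau\,(\mathbf a+\mathbf b)^*,\tag{2}$$

where $\mathbf s,\mathbf a,\mathbf b$ are independent and $\mathbf a,\mathbf b$ are standard circular Gaussian vectors. A learner who sees $\mathbf z$ can produce this splitting by drawing $(\mathbf a,\mathbf b)$ from its Gaussian conditional law.

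The Wick powers of $\mathbf a$ and $\mathbf b$ are $\mathbf a_j=\mathbf a^{\otimes j}/\sqrt{j!}$ and $\mathbf b_j=\mathbf b^{\otimes j}/\sqrt{j!}$. For every unit tensor $\mathbf x$,

$$\|\mathbf x^H\mathbf a_j\|_2\le1,\qquad \|\mathbf x^H\mathbf a_j\|_4\le\binom{2j}{j}^{1/4}\le2^{j/2}.\tag{3}$$

The second bound follows by applying the first to $\mathbf x\otimes\mathbf x$.

### 2.3. Wirtinger calculus

Let $\partial^j$ and $\partial_*^j$ denote the tensors of $j$-th Wirtinger derivatives with respect to $\mathbf z$ and $\mathbf z^*$. Gaussian integration by parts reads $E[a_n h]=E[\partial h/\partial a_n^*]$ and $E[b_n^*h]=E[\partial h/\partial b_n]$. By (2), repeated application gives

$$E\left[h(\mathbf z)\,\mathbf a^{\otimes j}(\mathbf b^{\otimes l})^H\right]=\tau^{(j+l)/2}\,E\left[\partial^j(\partial_*^l)^Th(\mathbf z)\right].\tag{4}$$

This holds when $h$ is smooth and it and all its derivatives belong to $L^p$ for some $p>1$.

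We also use Stroock's (1987) formula. Let $\Phi$ be a smooth function of a standard real Gaussian vector, and suppose that it and all its derivatives belong to $L^2$. Then its Hermite component of degree $l$ is the contraction of $E[\nabla^l\Phi]/l!$ with the $l$-th Hermite tensor. If $\Phi$ is entire in $\mathbf z$, the chain rule turns this into

$$\Phi(\mathbf z)=\sum_{l\ge0}\frac{(E\,\partial^l\Phi)^T\mathbf Z_l}{\sqrt{l!}},\qquad E|\Phi|^2=\sum_{l\ge0}\frac{\|E\,\partial^l\Phi\|^2}{l!}.\tag{5}$$

## 3. Learning algorithm for FCVNNs using Wirtinger calculus

Consider the augmented network

$$F(\mathbf z)=\sum_{n=1}^Ng_n(\mathbf U_n\mathbf z+\mathbf V_n\mathbf z^*),\qquad \mathbf U_n,\mathbf V_n\in\mathbb C^{m\times M}.\tag{6}$$

Biases and output weights are absorbed into the functions $g_n:\mathbb C^m\to\mathbb C$. The main case is $m=1$, which includes the network of Xu et al. (2015) with a linear output node:

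$$F(\mathbf z)=\sum_{n=1}^Nw_{0n}\,g(\mathbf u_n^T\mathbf z+\mathbf v_n^T\mathbf z^*).\tag{7}$$

For $m>1$, each $g_n$ may be a subnetwork of any depth whose first layer has $m$ nodes.

The network is *unmixed* if $\mathbf U_n=\mathbf0$ or $\mathbf V_n=\mathbf0$ for each $n$. Whitening preserves this property. If the $g_n$ are entire, so are the functions $\mathbf x\mapsto g_n(\mathbf x^*)^*$. An unmixed network can then be written as

$$F=F_1+F_2^*,\tag{8}$$

where $F_1$ and $F_2$ are entire networks with $N$ nodes in total.

The algorithm receives samples $(\mathbf z,\tilde d)$. Its parameters $k,r,T,J_0,L$ are chosen in Section 4.

**Step 1 (features).** Start with $\mathbf Q_0=1$ and $r_0=1$. For $j=1,\dots,k$, put $\mathbf G_j=\mathbf Q_{j-1}\otimes\mathbf I_M$. Take $J_0$ fresh samples, draw the splitting (2) for each, and form

$$e=[\tilde d]_T,\qquad \mathbf p=[\mathbf G_j^H\mathbf a_j]_{T\sqrt{rM}},\qquad \mathbf q=[\mathbf G_j^H\mathbf b_j]_{T\sqrt{rM}}.$$

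Let $\hat{\mathbf S}_j$, $\hat{\mathbf c}_{1j}$ and $\hat{\mathbf c}_{2j}$ be the respective sample means of

$$\tau^{-j}|e|^2\mathbf p\mathbf q^H,\qquad \tau^{-j/2}e\,\mathbf p,\qquad \tau^{-j/2}e^*\mathbf p.\tag{9}$$

At $j=1$, also record the sample mean $\hat c_0$ of $e$. Put $r_j=\min\{r,r_{j-1}M\}$. Let the columns of $\mathbf A_j$ be orthonormal eigenvectors for the $r_j$ largest eigenvalues of $(\hat{\mathbf S}_j+\hat{\mathbf S}_j^H)/2$. Set

$$\mathbf Q_j=\mathbf G_j\mathbf A_j,\qquad \hat{\mathbf t}_{\iota j}=\mathbf Q_j\mathbf A_j^H\hat{\mathbf c}_{\iota j}\quad(\iota=1,2).\tag{10}$$

**Step 2 (predictor).** Generate independent copies $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k$ of $\mathbf z$, and form the biases $\mathbf y_l=\sqrt k\,(\boldsymbol\zeta_l-k^{-1}\sum_n\boldsymbol\zeta_n)$. Define

$$\mathbf Y_l=\frac{(\mathbf z+\mathbf y_1)\otimes\cdots\otimes(\mathbf z+\mathbf y_l)}{\sqrt{l!}},\qquad F_{\mathbf y}(\mathbf z)=\hat c_0+\sum_{l=1}^k\left(\hat{\mathbf t}_{1l}^T\mathbf Y_l+(\hat{\mathbf t}_{2l}^T\mathbf Y_l)^*\right).\tag{11}$$

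Return the average $\hat F$ of $L$ functions $F_{\mathbf y}$ with independently drawn biases.

The matrices $\mathbf G_j$ and $\mathbf Q_j$ have orthonormal columns. Neither they nor the tensors are formed explicitly. Indeed, $\mathbf h_j=\mathbf Q_j^H(\mathbf x_1\otimes\cdots\otimes\mathbf x_j)$ satisfies

$$\mathbf h_0=1,\qquad \mathbf h_j=\mathbf A_j^H(\mathbf h_{j-1}\otimes\mathbf x_j),\tag{12}$$

and the same recursion holds with transposes. Thus (11) is a product network of depth $k$ that takes $O(kr^2M)$ operations to evaluate.

## 4. Convergence analysis

We use the following assumptions.

(A1) The input is a zero-mean Gaussian vector with known $\mathbf C\succ0$ and $\mathbf P$. Its largest circularity coefficient is at most $\kappa<1$.

(A2) The network (6) is unmixed, and every $g_n$ is entire. The numbers $N$ and $m$ are known.

(A3) The label is $d=F(\mathbf z)+\xi$, where $\xi$ has mean zero and is independent of $\mathbf z$. Moreover, $E|d|^4\le1$.

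**Remark 4.1.** The constant in (A3) only fixes the scale. For accuracy relative to $\|F\|_2$, the cost below is polynomial in $\|d\|_4/\|F\|_2$. The individual nodes may be arbitrarily large and may nearly cancel. Neither the activations nor the law of the noise need be known.

For $j\ge1$ and $\iota=1,2$, define

$$\mathbf R_j=\frac1{j!}\sum_{\iota=1}^2E\left[\partial^jF_\iota\,(\partial^jF_\iota)^H\right],\qquad \mathbf t_{\iota j}=\frac{E\,\partial^jF_\iota}{\sqrt{j!}}.$$

**Theorem 4.1 (Derivative covariance from output power).** *Under* (A1)–(A3), *these expectations exist, and*

$$\mathbf R_j=\tau^{-j}E\left[|d|^2\mathbf a_j\mathbf b_j^H\right],\qquad \mathbf t_{1j}=\tau^{-j/2}E[d\,\mathbf a_j],\qquad \mathbf t_{2j}=\tau^{-j/2}E[d^*\mathbf a_j].\tag{13}$$

*Furthermore,*

$$\mathbf R_j\succeq0,\qquad \operatorname{rank}\mathbf R_j\le N2^{m+j},\qquad \|\mathbf R_j\|\le\tau^{-j},\qquad \|\mathbf t_{\iota j}\|\le\tau^{-j/2}.\tag{14}$$

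**Proof.** We first check integrability. Jensen's inequality gives $E|F|^4\le1$, and $F$ is harmonic by (8). The density $\pi_{\mathbf z}$ of the input varies by a bounded factor on the ball with center $\mathbf z$ and radius $1/(1+\|\mathbf z\|)$. The interior estimate for harmonic functions on this ball gives

$$\|\nabla^jF(\mathbf z)\|\le C_{j,M,\kappa}\,(1+\|\mathbf z\|)^{j+M/2}\,\pi_{\mathbf z}(\mathbf z)^{-1/4}.$$

Hence all derivatives of $F$ belong to $L^3$, and all derivatives of $|F|^2$ belong to $L^{3/2}$. Since $\partial^jF=\partial^jF_1$ and $\partial^jF^*=\partial^jF_2$, the expectations exist. The last two identities in (13) follow from (4).

Next, expand

$$|F|^2=F_1F_1^*+F_2F_2^*+F_1F_2+(F_1F_2)^*.$$

The third term is annihilated by $\partial_*$ and the fourth by $\partial$. In each of the first two terms, $\partial$ acts only on the first factor and $\partial_*$ only on the second. Therefore

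$$\partial^j(\partial_*^j)^T|F|^2=\sum_{\iota=1}^2\partial^jF_\iota\,(\partial^jF_\iota)^H.$$

The conditional mean of $|d|^2$ given $(\mathbf s,\mathbf a,\mathbf b)$ is $|F|^2+E|\xi|^2$. Applying (4) to this function proves the first identity.

The matrix $\mathbf R_j$ is positive semidefinite by definition. The $j$-th derivative of one node lies in a fixed linear image of the symmetric tensors in $(\mathbb C^m)^{\otimes j}$. That space has dimension $\binom{m+j-1}{j}\le2^{m+j}$, which gives the rank bound. The norm bounds follow from (13), (3), the Cauchy–Schwarz inequality and the independence of $\mathbf a$ and $\mathbf b$. □

**Lemma 4.2.** *Under* (A1)–(A3), *we have the expansion*

$$F=EF+\sum_{l\ge1}\left(\mathbf t_{1l}^T\mathbf Z_l+(\mathbf t_{2l}^T\mathbf Z_l)^*\right),\tag{15}$$

*whose terms for different $l$ are orthogonal in $L^2$. For every orthogonal projector $\mathbf D$ on $(\mathbb C^M)^{\otimes j}$, $j\ge1$,*

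$$\operatorname{tr}(\mathbf D\mathbf R_j)=\sum_\iota\sum_{l\ge j}\binom lj\|(\mathbf D\otimes\mathbf I)\mathbf t_{\iota l}\|^2.\tag{16}$$

*In particular, if $k\ge4j/\tau$, then*

$$\sum_\iota\sum_{l>k}\|\mathbf t_{\iota l}\|^2\le N2^{m-j}.\tag{17}$$

**Proof.** Stroock's formula and (8) give (15). Applying (5) to each entry of the entire function $\mathbf D\,\partial^jF_\iota$ gives

$$E\|\mathbf D\,\partial^jF_\iota\|^2=\sum_{l\ge j}\frac{l!}{(l-j)!}\|(\mathbf D\otimes\mathbf I)\mathbf t_{\iota l}\|^2.$$

Summing over $\iota$ and dividing by $j!$ proves (16).

Now take $\mathbf D=\mathbf I$. By (14), the left side of (16) is at most $N2^m(2/\tau)^j$. For $l>k$ we have $\binom lj\ge(l/j)^j\ge(4/\tau)^j$, and (17) follows. □

Inequality (17) is related to reverse hypercontractivity for entire functions (Carlen, 1991). Here the constant is independent of $M$ and linear in $N$, so a logarithmic degree suffices.

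The next lemma allows small errors in the observed labels. Put $\mathbf S_j=\mathbf G_j^H\mathbf R_j\mathbf G_j$.

**Lemma 4.3.** *Assume* (A1)–(A3), *and let $\gamma,\delta\in(0,1)$. Set*

$$T=\left(\frac{2^{k+3}}{\gamma\tau^k}\right)^2,\quad \eta=\left(\frac{\gamma\tau^k}{24T^2}\right)^2,\quad W=\frac{T^6rM}{\tau^{2k}},\quad J_0=\left\lceil\frac{16W}{\gamma^2}\log\frac{16krM}\delta\right\rceil.$$

*Suppose that the triples $(\mathbf z,d,\tilde d)$ are i.i.d. and that $\Pr(|\tilde d-d|>\eta)\le\eta$. Then, with probability at least $1-\delta/2$, for all $j\le k$ and $\iota=1,2$,*

$$\|\hat{\mathbf S}_j-\mathbf S_j\|\le\gamma,\qquad \|\hat{\mathbf c}_{\iota j}-\mathbf G_j^H\mathbf t_{\iota j}\|\le\gamma,\qquad |\hat c_0-EF|\le\gamma.\tag{18}$$

**Proof.** Condition on the earlier stages, so that $\mathbf G_j$ is fixed. By (13), the estimates would be unbiased if we used $d$ and did not clip.

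Let $\Omega$ be the event that clipping changes $d$, $\mathbf G_j^H\mathbf a_j$ or $\mathbf G_j^H\mathbf b_j$. Both vectors have mean squared norm at most $rM$, so $\Pr(\Omega)\le3T^{-2}$. For unit vectors $\mathbf x,\mathbf x'$, put $X=\mathbf x^H\mathbf G_j^H\mathbf a_j$ and $X'=\mathbf b_j^H\mathbf G_j\mathbf x'$. Clipping multiplies $|d|^2XX'$ by a number in $[0,1]$. By Hölder's inequality, independence and (3), it changes the expectation by at most

$$E\left[|d|^2|XX'|1_\Omega\right]\le\|d\|_4^2\,\|XX'\|_4\Pr(\Omega)^{1/4}\le2^{k+1}T^{-1/2}.$$

Clipping is 1-Lipschitz, so

$$\|[\tilde d]_T-[d]_T\|_2\le\eta+2T\sqrt\eta\le3T\sqrt\eta.$$

Since $\|XX'\|_2\le1$, replacing $d$ by $\tilde d$ changes the expectation by at most a further $6T^2\sqrt\eta$. The bias of $\hat{\mathbf S}_j$ is therefore at most

$$\tau^{-k}\left(2^{k+1}T^{-1/2}+6T^2\sqrt\eta\right)=\gamma/2.$$

The same estimates, with fewer factors, bound the biases of $\hat{\mathbf c}_{\iota j}$ and $\hat c_0$.

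For the sampling error we use a consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Suppose that a random matrix $\mathbf X$ has at most $n$ rows and $n$ columns, and that $\|\mathbf X\|$, $\|E\mathbf X\mathbf X^H\|$ and $\|E\mathbf X^H\mathbf X\|$ are at most $W$. Then the mean of $J_0$ independent copies differs from $E\mathbf X$ by more than $\gamma/2$ with probability at most $2n\exp(-J_0\gamma^2/(16W))$.

The variables in (9), and $e$ itself, satisfy these hypotheses with $n=rM$. Indeed, $|e|\le T$, the vectors $\mathbf p,\mathbf q$ have norm at most $T\sqrt{rM}$, and $E\mathbf p\mathbf p^H,E\mathbf q\mathbf q^H\preceq\mathbf I$. A union bound over the $3k+1$ estimates completes the proof. □

**Theorem 4.4.** *For each $\kappa<1$ there is a constant $c\ge2$ with the following property. Assume* (A1)–(A3), *let $\varepsilon,\delta\in(0,1)$, and put $\Lambda=2^mN/(\varepsilon\delta)$. With suitable parameters, the algorithm uses at most $M\log(2M)\Lambda^c$ independent samples and $M^3\log(2M)\Lambda^c$ operations. With probability at least $1-\delta$, its output satisfies*

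$$E_{\mathbf z}|\hat F(\mathbf z)-F(\mathbf z)|^2\le\varepsilon^2.\tag{19}$$

*The conclusion remains true if the algorithm sees labels $\tilde d$ in place of $d$, provided that the triples $(\mathbf z,d,\tilde d)$ are i.i.d. and $\Pr(|\tilde d-d|>\Lambda^{-c})\le\Lambda^{-c}$.*

**Proof.** Choose

$$j_0=\left\lceil\log_2\frac{2^{m+4}N}{\varepsilon^2}\right\rceil,\qquad k=\left\lceil\frac{4j_0}\tau\right\rceil,\qquad r=N2^{m+k},$$

$$\gamma=\frac{\varepsilon^2}{128kr},\qquad L=\left\lceil\frac{128k^2\exp(k)}{\tau^k\delta\varepsilon^2}\right\rceil,$$

and take $T,\eta,J_0$ from Lemma 4.3. We have $k=O(\tau^{-1}\log\Lambda)$. Hence $r$, $T$, $L$, $1/\gamma$ and $1/\eta$ are all at most $\Lambda^{O(\tau^{-1}\log\tau^{-1})}$. Together with (12), this gives the stated costs and the tolerance to label errors. We now assume (18).

*The learned subspaces.* Put $\boldsymbol\Pi_j=\mathbf Q_j\mathbf Q_j^H$ and $\mathbf D_j=\boldsymbol\Pi_{j-1}\otimes\mathbf I_M-\boldsymbol\Pi_j$. Both are orthogonal projectors.

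By (14), $\mathbf S_j$ has rank at most $r_j$. Let $\boldsymbol\Pi$ be an orthogonal projector of rank $r_j$ whose range contains that of $\mathbf S_j$. The choice of $\mathbf A_j$ and (18) give

$$\operatorname{tr}(\mathbf A_j^H\mathbf S_j\mathbf A_j)\ge\operatorname{Re}\operatorname{tr}(\mathbf A_j^H\hat{\mathbf S}_j\mathbf A_j)-r\gamma\ge\operatorname{Re}\operatorname{tr}(\boldsymbol\Pi\hat{\mathbf S}_j)-r\gamma\ge\operatorname{tr}\mathbf S_j-2r\gamma.$$

Equivalently, $\operatorname{tr}(\mathbf D_j\mathbf R_j)\le2r\gamma$. This bound does not involve the errors of earlier stages.

On $(\mathbb C^M)^{\otimes l}$ we have $\mathbf I-\boldsymbol\Pi_l=\sum_{j\le l}\mathbf D_j\otimes\mathbf I$, and the summands are mutually orthogonal projectors. By (16),

$$\sum_\iota\sum_{l\le k}\|(\mathbf I-\boldsymbol\Pi_l)\mathbf t_{\iota l}\|^2\le\sum_{j\le k}\operatorname{tr}(\mathbf D_j\mathbf R_j)\le2kr\gamma.\tag{20}$$

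*The coefficients.* By (10) and (18), $\|\hat{\mathbf t}_{\iota l}-\boldsymbol\Pi_l\mathbf t_{\iota l}\|\le\gamma$. This error lies in the range of $\boldsymbol\Pi_l$, so (20) gives

$$\sum_\iota\sum_{l\le k}\|\hat{\mathbf t}_{\iota l}-\mathbf t_{\iota l}\|^2\le2kr\gamma+2k\gamma^2\le4kr\gamma.$$

Let $F^\circ$ be the function (11) with $\mathbf Z_l$ in place of $\mathbf Y_l$. Using (15), the bound $E\mathbf Z_l\mathbf Z_l^H\preceq\mathbf I$, and (17) with $j=j_0$, we obtain

$$E|F^\circ-F|^2\le\gamma^2+2\left(4kr\gamma+\frac{\varepsilon^2}{16}\right)\le\frac{\varepsilon^2}4.\tag{21}$$

*The predictor.* For $l\ne n$, the biases satisfy $E[\mathbf y_l\mathbf y_n^T]=-\mathbf P$. By the pairing formula for Gaussian moments, $\sqrt{l!}\,E[\mathbf Y_l\mid\mathbf z]$ is a sum over partial pairings of the $l$ tensor positions. Each pair carries $-\mathbf P$, and each unpaired position carries $\mathbf z$. Differentiating (1) gives the same sum for $\sqrt{l!}\,\mathbf Z_l$. Thus $E[F_{\mathbf y}\mid\mathbf z]=F^\circ$.

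Let $\boldsymbol\Sigma$ be the covariance of $\mathbf z$ as a real vector. The real cross-covariance of $\mathbf z+\mathbf y_l$ and $\mathbf z+\mathbf y_n$ is

$$\boldsymbol\Sigma+(k\delta_{ln}-1)\boldsymbol\Sigma=k\delta_{ln}\boldsymbol\Sigma.$$

These jointly Gaussian vectors are therefore independent, each with complex covariance $k\mathbf I$. Since $\|\hat{\mathbf t}_{\iota l}\|\le2\tau^{-k/2}$ by (14) and (18),

$$E|\hat{\mathbf t}_{\iota l}^T\mathbf Y_l|^2=\frac{k^l}{l!}\|\hat{\mathbf t}_{\iota l}\|^2\le4\exp(k)\tau^{-k}.$$

It follows that $E|F_{\mathbf y}-F^\circ|^2\le16k^2\exp(k)\tau^{-k}$. Averaging over $L$ draws reduces this to at most $\delta\varepsilon^2/8$. By Markov's inequality, $E_{\mathbf z}|\hat F-F^\circ|^2\le\varepsilon^2/4$ with probability at least $1-\delta/2$. Combining this with (21) proves (19). □

A network with poles can have infinite variance. In that case we measure the error by

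$$\mathcal E(\hat F,F)=E\min\{1,|\hat F(\mathbf z)-F(\mathbf z)|^2\}.$$

**Corollary 4.5.** *Assume* (A1). *Let $g$ be analytic with $|g|\le1$ on the disc $|s|<\rho$, and measurable elsewhere. Let* (7) *be unmixed, with $\sum_n|w_{0n}|\le B$ for a known $B\ge1$. Let the labels have independent zero-mean additive noise with $E|\xi|^4\le1$. Put $\Lambda_1=2NB/(\varepsilon\delta)$. There is a constant $c'=c'(\kappa)$ such that, if*

$$E|\mathbf u_n^T\mathbf z+\mathbf v_n^T\mathbf z^*|^2\le\frac{\rho^2}{c'\log\Lambda_1}\qquad(n=1,\dots,N),\tag{22}$$

*then $\mathcal E(\hat F,F)\le\varepsilon^2$ is achieved with probability at least $1-\delta$, using at most $M\log(2M)\Lambda_1^{c'}$ samples and $M^3\log(2M)\Lambda_1^{c'}$ operations.*

**Proof.** Let $\eta_1=\Lambda^{-c}$ be the tolerance in Theorem 4.4 for $m=1$ and accuracy $\varepsilon/(6B)$. Put $K=\lceil\log_2(N/\eta_1)\rceil=O(\log\Lambda_1)$. Let $F_K$ be the network in which $g$ is replaced by its Taylor polynomial $g_K$ of degree $K$.

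For large $c'$, (22) ensures that each hidden input $s$ has $\|s\|_2\le\rho/(4\sqrt K)$. A centered complex Gaussian satisfies $\|s\|_p\le\sqrt p\,\|s\|_2$ for $p\ge2$. Hence

$$\|s^l\|_4\le(\rho/2)^l\quad(l\le K),\qquad \Pr(|s|>\rho/2)\le2^{-K}.$$

The $l$-th Taylor coefficient of $g$ has modulus at most $\rho^{-l}$. Thus $\|F_K\|_4\le2B$, and $|g-g_K|\le2^{-K}$ on $|s|\le\rho/2$.

The label $(F_K+\xi)/(3B)$ therefore satisfies (A3). The rescaled observed label $(F+\xi)/(3B)$ differs from it by more than $\eta_1$ with probability at most $\eta_1$. After rescaling back, Theorem 4.4 gives $\|\hat F-F_K\|_2\le\varepsilon/2$. Since $\eta_1\le\varepsilon^2/(36B^2)$,

$$\mathcal E(\hat F,F)\le(\varepsilon/2+B\eta_1)^2+\eta_1\le\varepsilon^2.\qquad\square$$

**Remark 4.2.** For tanh, sin and sinh one may take $\rho=\pi/4$. Condition (22) is a probabilistic form of the assumption of Xu et al. (2015) that the hidden inputs stay in a disc of analyticity.

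## 5. Comparison with mixed and real-valued networks

A *statistical query* (SQ) algorithm submits functions $\psi(\mathbf z,d)\in[-1,1]$. An oracle returns $E\psi$ with an adversarial error bounded by a given tolerance (Kearns, 1998).

Our algorithm uses the data only through the means of $e$ and of (9). After $(\mathbf a,\mathbf b)$ is integrated out, each entry is the mean of a function of the sample bounded by $W$. Estimating each entry to within $\gamma/(2rM)$ can replace the sampling argument in Lemma 4.3. Take circular inputs, $N,B\le M$ and fixed $\varepsilon,\delta$. Corollary 4.5 then needs $M^{O(1)}$ queries of tolerance $M^{-O(1)}$, with absolute exponents.

We show that this is impossible if only the word "unmixed" is removed. The first lemma is an odd version of the superorthogonal polynomials of Oko et al. (2024). Let $H_j$ be the orthonormal Hermite polynomials, and let $x$ be a standard real Gaussian variable.

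**Lemma 5.1.** *For every $K\ge1$ there is an odd real polynomial $\phi$ with $E\phi(x)^2=1$ and*

$$E[\phi(x)^lH_j(x)]=0\qquad(0\le l\le K,\ 1\le j\le K).\tag{23}$$

**Proof.** By parity, only the pairs with $l\ge1$ and $l\equiv j\pmod2$ need attention.

By Lyapunov's convexity theorem, $(0,\infty)$ can be split into sets $B_1,\dots,B_{2K}$ that share equally the Gaussian integral of each of $H_0,\dots,H_K$. Put $A_n=B_{2n-1}\cup(-B_{2n})$. The sets $\pm A_n$ partition $\mathbb R\setminus\{0\}$, and $H_1,\dots,H_K$ integrate to zero on each of them. For odd $j$ this follows by cancellation. For even $j$, the integral over the half-line is already zero. Hence the odd function $\phi_0$ that equals $\pm n$ on $\pm A_n$ satisfies (23).

For the relevant pairs, the functions $\chi_{lj}=\phi_0^{l-1}H_j$ are odd. They are linearly independent, since a relation with coefficients $c_{lj}$, restricted to $A_n$, forces $\sum_lc_{lj}n^{l-1}=0$ for all $j$ and $n=1,\dots,K$. Define

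$$\Psi_{lj}(\mathbf t)=\frac1lE\left[\Big(\phi_0+\sum_{l',j'}t_{l'j'}\chi_{l'j'}\Big)^lH_j\right].$$

Then $\Psi(\mathbf0)=\mathbf0$, and its Jacobian there is the positive definite Gram matrix of the $\chi_{lj}$. Choose a small ball about $\mathbf0$ such that $\mathbf t^T\Psi(\mathbf t)>0$ on its boundary and $\|\phi_0+\sum t_{lj}\chi_{lj}\|_2>1/2$ throughout.

Both properties persist when $\phi_0$ and the $\chi_{lj}$ are replaced by sufficiently close odd polynomials in Gaussian $L^{2K}$. Brouwer's theorem then gives a zero of the modified map in the ball. Normalizing the resulting polynomial gives $\phi$. □

**Theorem 5.2.** *Let $g$ be tanh, sin or sinh, and fix $\nu\in(0,1]$ and $c_0\ge1$. For all large $M$ there is a finite family of networks* (7), *with real weights satisfying*

$$N\le M,\qquad \sum_n|w_{0n}|\le M,\qquad \|\mathbf u_n\|\le\frac1{\log M},\qquad \|\mathbf v_n\|\le\nu\|\mathbf u_n\|,\tag{24}$$

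*for which the following holds. Let $\mathbf z$ be standard circular Gaussian. Let the label noise be independent circular Gaussian of variance $2\sigma^2$, where $\sigma=\lfloor M^{1/4}\rfloor^{-1/4}$. Draw $F$ uniformly from the family. Against a suitable oracle of tolerance $M^{-c_0}$, every SQ algorithm making at most $\exp(M^{1/6})$ queries achieves $\mathcal E(\hat F,F)\le1/4$ with probability $o(1)$.*

*The same holds with the last condition in* (24) *replaced by $\mathbf v_n=\mathbf u_n$, that is, for real networks with input $\operatorname{Re}\mathbf z$.*

For fixed $\varepsilon,\delta$ and large $M$, these networks meet every hypothesis of Corollary 4.5 except that of being unmixed.

**Proof.** We use the pairwise correlation method (Feldman, Grigorescu, Reyzin, Vempala, & Xiao, 2017; Diakonikolas, Kane, & Stewart, 2017). Implied constants may depend on $g$, $\nu$ and $c_0$.

*A polynomial model.* Put $q=\lfloor M^{1/4}\rfloor$ and $\mathbf x=\sqrt2\operatorname{Re}\mathbf z$. Take $\phi$ from Lemma 5.1, with $K$ chosen below. For a real $q\times M$ matrix $\boldsymbol\Theta$ with orthonormal rows $\boldsymbol\theta_n^T$, let

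$$y=q^{-1/2}\sum_{n=1}^q\phi(\boldsymbol\theta_n^T\mathbf x)+\operatorname{Re}\xi,\qquad d=y+i\operatorname{Im}\xi.\tag{25}$$

Under the *null law*, $\mathbf z$ and $d$ have the same marginals as in (25) but are independent. This law does not depend on $\boldsymbol\Theta$.

Two independent uniform unit vectors have inner product exceeding $M^{-3/8}$ in modulus with probability at most $2\exp(-M^{1/4}/2)$. A union bound therefore gives $\lceil\exp(M^{1/5})\rceil$ matrices such that distinct ones satisfy

$$\|\boldsymbol\Theta\boldsymbol\Theta'^T\|\le qM^{-3/8}\le M^{-1/8}.$$

*Correlations.* Let $\pi(y)$ be the density of $y$, and let $\pi(y\mid\mathbf s)$ be its density given $\mathbf s=\boldsymbol\Theta\mathbf x$. Define

$$\Delta_{\boldsymbol\Theta}=\left(\frac{\pi(y\mid\boldsymbol\Theta\mathbf x)}{\pi(y)}-1\right)1_{|y|\le M}.$$

Inner products below are taken under the null law. Since $\pi(y\mid\mathbf s)\le1/\sigma$, we have $\langle\Delta_{\boldsymbol\Theta},\Delta_{\boldsymbol\Theta}\rangle\le2M/\sigma\le M^2$.

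The Hermite coefficients in $\mathbf s$ of $\pi(y\mid\mathbf s)/\pi(y)$ are $\beta_\alpha(y)=E[H_\alpha(\mathbf s)\mid y]$, where $\alpha$ is a multi-index. Consider a Hermite component of degree $j$, evaluated at $\boldsymbol\Theta\mathbf x$ and at $\boldsymbol\Theta'\mathbf x$. The two values have covariance of modulus at most $\|\boldsymbol\Theta\boldsymbol\Theta'^T\|^j$ times their common variance. Different degrees are orthogonal. Thus, for distinct members of the family and $K_0\le K$,

$$|\langle\Delta_{\boldsymbol\Theta},\Delta_{\boldsymbol\Theta'}\rangle|\le\sum_{1\le|\alpha|\le K_0}E\left[\beta_\alpha^21_{|y|\le M}\right]+M^{2-K_0/8}.\tag{26}$$

For $\alpha$ in this sum, the Fourier transform of $\beta_\alpha\pi$ is

$$\exp(-\sigma^2t^2/2)\prod_{n=1}^qE\left[H_{\alpha_n}(x)\exp\left(it\phi(x)/\sqrt q\right)\right].$$

Every factor in the product has modulus at most one. By (23) and Taylor's theorem, a factor with $\alpha_n\ge1$ is $O(|t/\sqrt q|^{K+1})$. Fourier inversion gives

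$$\sup_y|\beta_\alpha(y)\pi(y)|=O\left(\sigma^{-K-2}q^{-(K+1)/2}\right)=O(M^{-K/16}).$$

Also $E\beta_\alpha^4\le EH_\alpha^4=O(1)$. By Hölder's inequality,

$$E\left[\beta_\alpha^21_{|y|\le M}\right]\le\left(E|\beta_\alpha|1_{|y|\le M}\right)^{2/3}\left(E\beta_\alpha^4\right)^{1/3}=O(M^{2/3-K/24}).$$

The sum in (26) has at most $M^{K_0}$ terms. Choosing first $K_0$ and then $K$ large makes the right side of (26) at most $M^{-2c_0-1}$. Markov's inequality with a high moment also gives $\Pr(|y|>M)=o(M^{-c_0})$.

*Realization by a network.* Let $D=\deg\phi$. For a row $\boldsymbol\theta^T$, put $x_\mu=\boldsymbol\theta^T(\mathbf z+\mu\mathbf z^*)/\sqrt2$, so that $x_1=\boldsymbol\theta^T\mathbf x$. The function $\phi(x_\mu)$ is a polynomial of degree at most $D$ in $\mu$. By Lagrange interpolation, $\phi(x_1)$ is a fixed real combination of its values at $D+1$ distinct points $\mu\in[0,\nu]$.

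Put $\lambda=M^{-1/(4D)}$, and fix an integer $Q>D$. The function $g$ is odd, and all its odd Taylor coefficients are real and nonzero. Solving a Vandermonde system gives real numbers $\omega_1,\dots,\omega_Q=O(\lambda^{-D})$ such that $\sum_h\omega_hg(h\lambda s)$ and $\phi(s)$ agree through Taylor order $2Q$. Consequently,

$$\phi(s)=\sum_{h=1}^Q\omega_hg(h\lambda s)+O(M^{1/4}\lambda^Q)\qquad(|s|\le\lambda^{-1/2}).$$

Substituting these two representations into (25) gives a network satisfying (24) for large $M$. Omitting the interpolation and using only $\mu=1$ gives the real network.

The probability that some $x_\mu$ exceeds $\lambda^{-1/2}$ in modulus decays faster than every power of $M$. Outside this event, for $Q$ large, the network is within $M^{-c_0-2}$ of the noiseless polynomial in (25). After the noise is added, the two laws of $(\mathbf z,d)$ are at total variation distance $o(M^{-c_0})$.

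*Queries.* For any query $\psi$, its expectation under the network indexed by $\boldsymbol\Theta$ differs from its null expectation by $\langle\psi,\Delta_{\boldsymbol\Theta}\rangle+o(M^{-c_0})$, uniformly in $\psi$. Suppose that $|\langle\psi,\Delta_{\boldsymbol\Theta}\rangle|\ge M^{-c_0}/2$ for $S$ members of the family. Sum these inner products with the appropriate signs and apply the Cauchy–Schwarz inequality. This gives

$$S^2M^{-2c_0}/4\le SM^2+S^2M^{-2c_0-1},\tag{27}$$

so $S\le8M^{2c_0+2}$ for large $M$.

Let the oracle return the null expectation whenever that answer is admissible. Fix the algorithm's randomness and run it with null answers, obtaining $\hat F$. Append the query $\min\{1,|\hat F(\mathbf z)-d|^2\}$. By (27), all the null answers are admissible for all but an $o(1)$ fraction of the family.

By the central limit theorem, $y$ tends in law to a standard normal variable. For large $M$, the null value of the last query is therefore at least $\inf_t\Pr(|y-t|\ge1)\ge0.31$. For each member on which the null answers are admissible, the triangle inequality gives

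$$\mathcal E(\hat F,F)^{1/2}\ge\sqrt{0.31-M^{-c_0}}-\sqrt2\,\sigma>1/2.\qquad\square$$

**Remark 5.1.** The nonlinear dependence on the label in (9) matters even for unmixed networks. For real unit vectors $\boldsymbol\theta$, the targets $(\boldsymbol\theta^T\mathbf z)^l/\sqrt{l!}$ have pairwise correlations $(\boldsymbol\theta^T\boldsymbol\theta')^l$. Take the first rows of the matrices above, and let $l>16c_0$. The argument for (27) shows that a function of unit $L^2$ norm has correlation at least $M^{-c_0}$ with at most $2M^{2c_0}$ of these targets. The gradient of the mean squared error depends on the target only through such correlations. If they are known only to this tolerance, polynomially many gradient evaluations cannot identify a typical target.

## 6. Conclusions

Shallow unmixed FCVNNs with entire activations can be learned in polynomial time from Gaussian inputs, given a bounded fourth moment, independent noise and a circularity coefficient bounded away from one. Wirtinger derivatives separate a network from its conjugate, so the output power reveals positive semidefinite derivative covariances of low rank. For statistical query algorithms, polynomial learnability is lost in real networks and in networks whose nodes mix the input with its conjugate. Supplying the conjugate to separate nodes preserves it.

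The exponent in Theorem 4.4 is large and grows as $\kappa\to1$. The algorithm learns the function and does not recover the weights. We have not tested it numerically, and the lower bound concerns only statistical queries. Two cases remain open: non-Gaussian inputs, and networks that become unmixed only after an unknown widely linear change of variables.
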